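# Optimal Approximation of Color-Change Clustering for Gene Expression Data, Assuming FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the GENEPART problem of Mumey, Showe and Showe can be approximated. The problem asks for a partition of *n* samples into *k* classes of a given minimum size, and for *p* genes whose sorted values change class as rarely as possible. When ties between values are absent or are broken in advance, we give a polynomial-time algorithm with ratio O(ρ), where ρ = n/(k + log n/log k). Unless FPT = W[1], no polynomial-time algorithm improves on ρ by a computable factor increasing to infinity, even on data without ties. The threshold is therefore n/log n for each fixed k ≥ 2, and n log log n/log n when k is unrestricted. If ties may be broken to suit the partition, the threshold under the same assumption is n/k. For fixed k, we also prove that ratio n^{1−ε} is NP-hard, and we obtain a trade-off between time and ratio on tie-free data that is tight under the Exponential Time Hypothesis.

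## INTRODUCTION

Most genes on a microarray say little about any particular grouping of the samples, so several clustering methods choose the genes and the groups together. Examples are the CLIFF algorithm [15] and the order-preserving submatrix model [2]. Parameterized hardness is known for feature selection in categorical clustering [1]. Mumey, Showe and Showe [12] introduced the rank-based GENEPART problem, which is also the subject of a thesis by Zhang [16]. They solved it by branch-and-bound and sketched a proof that it is NP-complete. Their reduction uses rows in which all but two values are tied. It gives no bound on the quality attainable by a fast algorithm, and we know of no earlier approximation or inapproximability result for the problem.

We replace NP-completeness by matching upper and lower bounds on the approximation ratio. The table gives the thresholds. Each is attained up to a constant factor in polynomial time. Unless FPT = W[1], none can be improved by a computable factor increasing to infinity, even if the running time has an arbitrary computable dependence on p.

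| Number of classes | No ties, or ties broken in advance | Ties broken favorably |
|---|---|---|
| fixed k ≥ 2 | n/log n | n |
| polynomial-time computable k = k(n) | n/(k + log n/log k) | n/k |
| unrestricted | n log log n/log n | n |

Our algorithm saves time by treating groups of items as single items, an idea familiar from exponential-time approximation [5]. Trade-offs between time and ratio for other problems appear in [3]. Our lower bound follows Lin [11] in creating a gap without the PCP theorem, and Karthik and Livni-Navon [10] in using error-correcting codes for that purpose. The difficulty particular to GENEPART is that a gene is only a linear order, which can always be cut cheaply into k intervals. We overcome this by designing the genes so that *any* p of them together contain almost all edges of a fixed collection of expanders.

The next section fixes the definitions, including the treatment of ties. We then describe and analyze the algorithm. After that we derive all of the lower bounds from one deterministic reduction from CLIQUE. We close with some open questions.

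## DEFINITIONS

We write [k] = {1,…,k}, and log denotes the base 2 logarithm. Let E be an expression matrix with m genes and n samples, and let $\pi_g$ list the samples in nondecreasing order of their values in gene g. We identify a partition $P=\{P_1,\dots,P_k\}$ with the coloring χ that gives color c to $P_c$. The *color change* and *black and white change* of [12] are

$$\mathrm{cc}(g)=\#\{i<n:\chi(\pi_g(i))\ne\chi(\pi_g(i+1))\},$$

$$\mathrm{bw}(g)=\min_{c\in[k]}\#\{i<n:|\{\pi_g(i),\pi_g(i+1)\}\cap P_c|=1\}.$$

A matrix is *tie-free* if the entries within each row are distinct. Otherwise $\pi_g$ is not unique, and there are two natural conventions. With *fixed ties*, $\pi_g$ is specified in advance. With *favorable ties*, it is chosen after P so as to minimize the gene's score, as in the reduction of [12]. The conventions agree on tie-free matrices.

### GENEPART OPTIMIZATION PROBLEM

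**Input:** An m × n matrix E and integers k ≥ 2, s ≥ 1 and 1 ≤ p ≤ m, with ks ≤ n.

**Output:** A partition P into k classes of size at least s and a set G of p genes, minimizing

$$\mathrm{cost}(P,G)=\sum_{g\in G}\big(\mathrm{cc}(g)+\mathrm{bw}(g)\big).$$

Let OPT be the minimum cost. An algorithm has *ratio* r ≥ 1 if it always returns a feasible pair of cost at most r·OPT. For a feasible partition, k − 1 ≤ cc(g) < n and 1 ≤ bw(g) ≤ cc(g). Every feasible cost thus lies between pk and 2pn. Under either convention,

$$\text{every feasible pair has cost at most }(2n/k)\,\mathrm{OPT}.\tag{1}$$

Finally, we put

$$\rho(n,k)=\frac{n}{k+\log n/\log k}.$$

## ALGORITHM

An optimal gene set contains a gene with at most OPT/p color changes. If we cut the order of this gene into short blocks, few blocks contain more than one color. We can therefore get close to the optimal partition by trying every gene and every coloring of its blocks. The block length b is a positive integer that controls both the running time and the ratio.

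**Block Search Algorithm**

```
1. for each gene g {
     cut the order of g into ceil(n/b) blocks of length at most b
     for each assignment of one of the k colors to every block {
       while (some class has fewer than s samples)
         move into it a sample from a class with more than s
       G = the p genes with the lowest cc + bw for this partition P
       record (P,G)
     }
   }
2. return the recorded pair of lowest cost
```

**Theorem 1:** With fixed ties, Block Search has ratio 8b − 7 and runs in time $k^{\lceil n/b\rceil}(mn)^{O(1)}$. In particular, ratio 18ρ(n,k) is attainable in time polynomial in m and n.

**Proof:** The move in the while loop is always possible because ks ≤ n. Each move lowers the total deficit $\sum_c\max(0,s-|P_c|)$ by one. This gives feasibility and the time bound.

Let $(P^*,G^*)$ be optimal, and choose $g\in G^*$ with cc(g) ≤ OPT/p. Consider the iteration that gives each block of g the color that its first sample has in $P^*$. At most cc(g) blocks are not monochromatic in $P^*$. The two colorings therefore differ on d ≤ (b − 1)OPT/p samples.

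Since $P^*$ is feasible, the total deficit is at most d. The repaired partition P thus differs from $P^*$ on at most 2d samples. Recoloring one sample alters each of cc and bw by at most 2 in any gene. Hence

$$\mathrm{cost}(P,G)\le \mathrm{cost}(P,G^*)\le \mathrm{OPT}+8pd\le(8b-7)\,\mathrm{OPT}.$$

For the last claim take b = ⌈n log k/log n⌉. Then $k^{\lceil n/b\rceil}\le kn$ and 8b − 7 ≤ 9n log k/log n. Together with (1), this bounds the ratio by 9 min{n/k, n log k/log n} ≤ 18ρ(n,k). ∎

## COMPUTATIONAL COMPLEXITY

We reduce from CLIQUE, which asks whether a simple graph H on N vertices has q pairwise adjacent vertices. This problem is NP-complete. Unless FPT = W[1], it has no algorithm with running time $f(q)N^{O(1)}$ for a computable f [6].

In this section k(n) is any integer function with 2 ≤ k(n) ≤ n that is computable in time polynomial in n. We write $r=o_{\rm eff}(R)$ if r(n) ≤ R(n)/ω(n) for all large n, where ω is some computable, nondecreasing, unbounded function. Our main result is the following.

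**Theorem 2:** Assume FPT ≠ W[1], and let f be computable. Restrict GENEPART to instances with k = k(n), s = ⌊n/k⌋ and m ≤ n. No algorithm running in time $f(p)n^{O(1)}$ has

(a) ratio $o_{\rm eff}(\rho(n,k))$ on tie-free matrices, or

(b) ratio $o_{\rm eff}(n/k)$ with favorable ties.

Part (a) matches Theorem 1, and part (b) matches (1). For the last row of the table, the cases k ≥ log n and k < log n both give ρ(n,k) ≤ n log log n/log n when n ≥ 4. This order is reached at $k=\max(2,\lceil\sqrt{\log n}\,\rceil)$.

The proof needs three tools. The first is a short code in which no symbol is overused. It comes from Gilbert's greedy argument [8].

**Lemma 1:** Let k ≥ 2, N ≥ 4, ℓ = ⌈log N⌉ and τ = k + ℓ/log k. In time polynomial in k and N we can find positive integers L and t, and N words in $[k]^t$, such that:

- kL/2 ≤ t ≤ kL and t ≤ 12τ;
- no symbol occurs more than L times in a word;
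- any two words differ in at least t/32 positions.

**Proof:** Let h be the largest integer with 2 ≤ h ≤ k and h log h ≤ ℓ. Put L = ⌈4ℓ/(h log h)⌉ and $t_0=hL$, so that $4\ell\le t_0\log h\le5\ell$.

Call a concatenation of L permutations of [h] a *candidate*. There are $(h!)^L\ge h^{t_0/2}$ candidates. There are at most $h^{t_0}\le 2^{5\ell}$ of them, so we can list them all. The number of words in $[h]^{t_0}$ within Hamming distance $t_0/32$ of a given word is at most

$$h^{t_0/32}\sum_{i\le t_0/32}\binom{t_0}{i}\le(32eh)^{t_0/32}\le h^{t_0/4}.$$

Repeatedly choose a candidate and discard all candidates within this distance of it. This yields at least $h^{t_0/4}\ge N$ words, of which we keep N.

Now write each word ⌊k/h⌋ times in succession, using a different set of h symbols from [k] for each copy. These sets are disjoint and are the same for all words. Relative distances are preserved, each symbol occurs at most L times, and the length t = ⌊k/h⌋hL lies between kL/2 and kL.

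If h = k, then t ≤ 5ℓ/log k. Otherwise ℓ < (h+1) log(h+1) ≤ 3h log h, so L ≤ 12 and t ≤ 12k. ∎

The second tool is a family of words of which any p use nearly every symbol in nearly every position. We build it by the method of conditional expectations, as is done for codes in [13].

**Lemma 2:** Let p ≤ m and Q be positive integers with Q ≥ 5p² ln m. In time polynomial in m and Q we can find $z_1,\dots,z_m\in[5]^Q$ with the following property. For every set G of p indices, at most 50Q/p pairs (x,a) ∈ [Q] × [5] satisfy $z_g(x)\ne a$ for all g ∈ G.

**Proof:** Put η = 1/p. We build the words in turn, one symbol at a time. While building a word, let $\alpha_z$ count its agreements so far with an earlier word z. Choose each symbol to minimize $\sum_z(1+\eta)^{\alpha_z}$. A uniformly random symbol would multiply this sum by 1 + η/5 in expectation. So when the word is complete, $(1+\eta)^{\alpha_z}\le me^{\eta Q/5}$ for every earlier z. Since ln(1+η) ≥ η/(1+η),

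$$\alpha_z\le(1+\eta)\Big(\frac{\ln m}{\eta}+\frac Q5\Big)\le(1+\eta)^2\frac Q5\le\Big(\frac15+\eta\Big)Q.$$

Given G, let ν(x,a) count the g ∈ G with $z_g(x)=a$. Counting agreements over ordered pairs of words gives $\sum\nu(x,a)^2\le pQ+p^2(1/5+\eta)Q$. Therefore

$$\sum_{x,a}\big(\nu(x,a)-p/5\big)^2=\sum_{x,a}\nu(x,a)^2-p^2Q/5\le2pQ.$$

Each pair with ν(x,a) = 0 contributes p²/25 to the left side, and the bound follows. ∎

The third tool is the expander of Gabber and Galil [7]. Its two sides X and Y are copies of $\mathbb Z_M^2$. Each x ∈ X has edges to $\sigma_1(x),\dots,\sigma_5(x)\in Y$, where the permutations $\sigma_a$ send (i,j) to

$$(i,j),\quad(i,i+j),\quad(i,i+j+1),\quad(i+j,j),\quad(i+j+1,j).$$

Parallel edges are counted separately. Their theorem states that every S ⊆ X has at least $|S|+\lambda|S|(1-|S|/M^2)$ neighbors, where λ = (2 − √3)/4 > 1/15.

**Lemma 3:** Suppose a vertex coloring of this graph, with any number of colors, has β edges whose ends differ in color. Then all but at most 121β vertices have the same color.

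**Proof:** Let $S_c\subseteq X$ and $T_c\subseteq Y$ be the vertices of color c. Let $\beta_c$ count the edges with exactly one end of color c, so that $\sum_c\beta_c=2\beta$.

The set $S_c$ has at most $|T_c|+\beta_c$ neighbors. The perfect matching $\sigma_1$ shows that $|T_c|\le|S_c|+\beta_c$. Thus $\lambda|S_c|(1-|S_c|/M^2)\le2\beta_c$.

Let $S_\gamma$ be the largest of the sets $S_c$. Summing over c gives $\lambda(M^2-|S_\gamma|)\le4\beta$. So at most 60β vertices of X have a color other than γ. By the matching, the same holds for at most 61β vertices of Y. ∎

We can now give the reduction.

**Lemma 4:** Let H have N vertices and at least one edge. Let 10⁸ ≤ q ≤ N and k ≥ 2, and define ℓ and τ as in Lemma 1. For any n ≥ q⁵(k + ℓ), we can construct in time $(nN)^{O(1)}$ a tie-free instance I and an instance I′ with favorable ties. Both have n samples, k classes, s = ⌊n/k⌋, $p=\binom q2$ and m ≤ N⁴, and they satisfy the following.

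(i) If H has a q-clique, then OPT(I) ≤ q⁴τ and OPT(I′) ≤ q⁴k.

(ii) In either instance, a q-clique of H can be read directly from the gene set of any feasible pair of cost less than n/q².

**Proof:** We describe the samples and the genes, and then check the two claims.

*The samples.* Note that s ≥ q⁵ and ks > n − k ≥ 8n/9. Put $M=\lfloor\sqrt{2s/5}\rfloor$, so that

$$3s/4\le2M^2\le4s/5.$$

For each c ∈ [k], create a copy of the expander with sides $X_c$ and $Y_c$. Its vertices are samples, which we call *anchors*. Let $X=\bigcup_cX_c$, $Y=\bigcup_cY_c$ and Q = |X| = kM². Then n/3 ≤ Q ≤ 2n/5.

Apply Lemma 1 to obtain L, t and a word $w_v$ for each vertex v of H. Put B = ⌊s/(5qL)⌋. Since ks ≥ n/2, kL ≤ 2t and t ≤ 12(k + ℓ), we have s/(5qL) ≥ n/(20qt) ≥ 1. Hence

$$qLB\le s/5\qquad\text{and}\qquad tB\ge n/(40q).\tag{2}$$

Create q *regions* $U_1,\dots,U_q$, each made of t numbered blocks of B samples. The anchors and regions together use at most 4ks/5 + qkLB ≤ ks samples. Add *fillers* to bring the total to n.

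For each i ∈ [q] and each vertex v, fix an injection $\varphi_{i,v}:U_i\to Y$ that sends block number d into $Y_{w_v(d)}$. This is possible because at most LB ≤ M² samples must go to any one $Y_c$.

*The genes.* There is one gene g = (i,j,u,v) for every i < j in [q] and every ordered pair (u,v) of adjacent vertices. We say that g *assigns* u to i and v to j. Then p ≤ m ≤ N⁴, and 5p² ln m ≤ 5q⁴ℓ ≤ Q. So Lemma 2 gives each gene a word $z_g$, whose positions we identify with X.

The gene g *attaches* samples to members of Y as follows:

- each $x\in X_c$ is attached to $\sigma_{z_g(x)}(x)\in Y_c$;
- each $x\in U_i$ is attached to $\varphi_{i,u}(x)$;
- each $x\in U_j$ is attached to $\varphi_{j,v}(x)$.

The *star* of y ∈ Y consists of y and the samples attached to it, of which there are at most 7. The stars are disjoint.

The order of g has a head and a tail. The *head* lists the stars one after another, beginning with those centered in $Y_1$, then those centered in $Y_2$, and so on. The *tail* lists the other q − 2 regions block by block, followed by the fillers in an order common to all genes.

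In I, the expression value of a sample is its position in this order. In I′, the head keeps these values and every sample in the tail has value n + 1. The construction takes time $(nN)^{O(1)}$, with an absolute constant in the exponent.

*Claim (i).* Let $v_1,\dots,v_q$ be a clique, and select the p genes $(i,j,v_i,v_j)$. Give color c to $X_c\cup Y_c$, and color $w_{v_i}(d)$ to block d of $U_i$. By (2), each color has so far been used at most 2M² + qLB ≤ s times. Since n ≥ ks, we can color the fillers in at most k consecutive runs so that every class has size at least s.

In a selected gene, every star centered in $Y_c$ has color c throughout. The head therefore consists of k runs. The tail has at most qt + k runs in I, and it can be sorted into at most k runs in I′. Using bw ≤ cc, we get

$$\mathrm{OPT}(I)\le2p(2k+qt)\le q^4\tau,\qquad \mathrm{OPT}(I')\le4pk\le q^4k.$$

*Claim (ii).* Put Δ = n/q², and note that k ≤ Δ. Let (P,G) be feasible with cost less than Δ. The argument uses only the order of the heads, so it applies to both instances.

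Call an attachment made by a gene of G *broken* if its two samples have different colors. A star with a broken attachment contains a color change, and it has at most 7 attachments. So the genes of G have at most 7Δ broken attachments in total.

We first show that the expanders are nearly monochromatic. Their edges correspond to the pairs (x,a) ∈ X × [5]. By Lemma 2 and p ≥ q²/4, all but 50Q/p ≤ 80Δ of these edges occur as an attachment in some gene of G. Thus at most 87Δ edges have ends of different colors. Lemma 3 gives a color γ(c) for each expander $X_c\cup Y_c$ such that the total number D of anchors that differ from the color of their expander satisfies

$$D\le121\cdot87\,\Delta=10527\,\Delta.\tag{3}$$

We next show that most expanders have distinct colors. Let Z be the set of c such that γ(c) = γ(c′) for some c′ ≠ c. The indices in Z use ζ ≤ |Z|/2 colors. The classes of these colors contain at least (3s/4)|Z| − D samples. Every other class has size at least s, so they contain at most n − (k − ζ)s ≤ (s/2)|Z| + k samples. It follows that s|Z| ≤ 4(D + k).

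Call $y\in Y_c$ *bad* if c ∈ Z or if y does not have color γ(c). The number of bad samples is at most

$$D+|Z|M^2\le D+\tfrac85(D+k)\le3D+2k.\tag{4}$$

Two samples from different sets $Y_c$ have different colors unless one of them is bad.

Now suppose that two genes of G assign different vertices u and v to the same index i. The words $w_u$ and $w_v$ differ in at least t/32 positions. By (2), there are at least tB/32 ≥ qΔ/1280 samples $x\in U_i$ for which $\varphi_{i,u}(x)$ and $\varphi_{i,v}(x)$ lie in different sets $Y_c$. For each such x, either one of its two attachments is broken or one of its two images is bad. Both maps are injective, so (3) and (4) give

$$\frac{q\Delta}{1280}\le7\Delta+2(3D+2k)\le63173\,\Delta.$$

This contradicts q ≥ 10⁸.

The genes of G therefore assign at most one vertex to each index. In particular, no two of them have the same pair (i,j). Since $|G|=\binom q2$, every pair occurs. The q assigned vertices are thus pairwise adjacent. ∎

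Any CLIQUE instance can be made to meet the conditions on H and q. We add 10⁸ vertices adjacent to all others, raise q by the same amount, and reject if q > N. We assume below that this has been done.

**Proof of Theorem 2:** Suppose an algorithm has ratio r(n) ≤ ρ(n,k)/ω(n) in case (a), or r(n) ≤ n/(kω(n)) in case (b), for all $n\ge n_0$. Given (H,q), compute the least $n_q\ge n_0$ with $\omega(n_q)\ge2q^6$. Put $n=\max(n_q,N^7)$ and k = k(n).

Since r ≥ 1, both cases give n/k ≥ ω(n) ≥ 2q⁶. Also q⁵ℓ ≤ N⁶ ≤ n/2. So n ≥ q⁵(k + ℓ), and Lemma 4 yields instances with m ≤ n. Since ℓ ≤ log n, we have τρ(n,k) ≤ n.

Run the algorithm on I in case (a), and on I′ in case (b). If H has a q-clique, claim (i) bounds the returned cost by q⁴n/ω(n) < n/q². By claim (ii), the returned genes then exhibit a q-clique. We can therefore decide CLIQUE by checking whether they do. Both p and $n_q$ are computable from q, so the total time is $f'(q)N^{O(1)}$ for a computable f′. This implies FPT = W[1]. ∎

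The same reduction gives a slightly weaker bound from P ≠ NP alone.

**Theorem 3:** Let 0 < ε < 1, and suppose $k(n)\le n^{1-\varepsilon}$ for all large n. It is NP-hard to approximate GENEPART within $n^{1-\varepsilon}/k$ on tie-free matrices with k = k(n) and s = ⌊n/k⌋. In particular, ratio $n^{1-\varepsilon}$ is NP-hard for every fixed k ≥ 2.

**Proof:** We may assume that N is large. Take $n=N^{\lceil8/\varepsilon\rceil}$. We have τ ≤ k + ℓ ≤ kN, so q⁵(k + ℓ) ≤ N⁶k ≤ n and Lemma 4 applies. If H has a q-clique, a solution of I within the stated ratio costs at most $n^{1-\varepsilon}q^4N\le nq^4/N^7<n/q^2$, and so exhibits a clique. For the last statement, apply this with ε/2 in place of ε. ∎

Finally, Block Search has the best possible exponent, up to a constant factor, at ratios below the threshold. The Exponential Time Hypothesis (ETH) states that for some δ > 0, 3-SAT on ν variables cannot be solved in time $O(2^{\delta\nu})$. It implies the same statement for 3-coloring graphs on ν vertices [9].

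**Theorem 4:** Fix k ≥ 2. Let r(n) = o(n/log n) be a nondecreasing positive integer function, computable in time polynomial in n. On tie-free matrices with any number m of genes, ratio r is attainable in time $2^{O(n/r)}(mn)^{O(1)}$. Under ETH, it is not attainable in time $2^{o(n/r)}(mn)^{O(1)}$.

**Proof:** The upper bound is Theorem 1 with b = ⌈r/8⌉.

Suppose the faster algorithm exists, and fix q ≥ 10⁸. Given H, let n be the least integer with n/r(n) ≥ 2q⁶(k + ℓ). Lemma 4 applies. If H has a q-clique, the cost returned on I is at most r(n)q⁴(k + ℓ) < n/q². So the algorithm decides whether H has a q-clique.

By the monotonicity of r and the minimality of n,

$$n/r(n)\le(n-1)/r(n-1)+1=O(\log N),$$

where the constant depends on q and k. As N grows, so does n. Since log n = o(n/r(n)), both n and $2^{o(n/r)}$ are $N^{o(1)}$. Recall also that m ≤ N⁴. We can therefore find q-cliques in time $O(N^C)$, with C independent of q.

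The standard grouping argument (see [4]) now contradicts ETH. Split the ν vertices of a 3-coloring instance into q nearly equal groups. Let H have a vertex for each proper 3-coloring of each group, and join compatible colorings of different groups. The q-cliques of H correspond to the proper 3-colorings, and $N\le q3^{\lceil\nu/q\rceil}$. This solves 3-coloring in time $3^{C\nu/q}\nu^{O(1)}$ for arbitrarily large fixed q. ∎

## DISCUSSION AND FUTURE WORK

We have located the approximation threshold of GENEPART as a function of n and k, under both conventions for ties, assuming FPT ≠ W[1]. NP-hardness is unlikely to extend all the way to this threshold. For fixed k and fixed ties, Block Search attains ratio n/log² n in quasi-polynomial time, so NP-hardness of that ratio would put all of NP in quasi-polynomial time.

The lower bounds are asymptotic, and we have made no attempt to reduce their large constants. They do not conflict with the success of exact search on the 30 samples studied in [12]. They do show that selecting the genes is a major source of difficulty. For k = 2, s = n/2 and a given set of tie-free genes, the problem is minimum bisection in a union of paths, which has a polynomial-time O(log n)-approximation [14].

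Two questions remain open. Our hard instances have s = ⌊n/k⌋, and we have not determined the threshold when the minimum class size is required to be much smaller. We also do not know the best ratio when p is a small constant, in which case all gene sets can be tried in polynomial time.
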